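\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\w}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\textup{OT}}
\newcommand{\err}{\textup{err}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Ds}{D^{\sharp}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Estimating a Persistence Diagram from a Subsample]{Estimating the Persistence Diagram of a Euclidean Point Cloud from a Random Subsample}
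\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Expected persistence measures of random subsamples are used in place of the persistence diagram of a large dataset. We study how well any method can estimate that diagram. The dataset is an arbitrary cloud of at most $N$ points in $\R^d$, and each point is observed independently with probability $p$. We consider \v{C}ech or Vietoris-Rips persistence up to a fixed radius, and count the features that cannot be matched within a fixed small tolerance. A signed combination of expected persistence measures of resampled patches has expected error $O(N(1+p\log N)^{-1/d})$. We prove that this rate is minimax optimal in degrees $1,\dots,d-2$, over every field of positive characteristic and uniformly for $p$ bounded away from $1$. For such $p$ and $d\geq 3$, the optimal rate in degree $0$ is $N/(1+p\log N)$. In every degree below $d$ and over every field, the error can be made $o(N)$ exactly when the subsample size $pN$ is of larger order than $N/\log N$. The main lower bound encodes a secret sharing scheme in the linking numbers of a point cloud.
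\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The persistence diagram of a point cloud $X\subset\R^d$ records the radii at which homology classes appear and disappear as the points are thickened. Often only a random part $Y$ of $X$ is used, because $X$ is too large to process or because the remaining points were never detected. The diagram of $Y$ is then random, and its mean is a measure on the birth-death plane, the \emph{expected persistence measure} \cite{CD}. Elchesen, Hartsock, Perea and Rask \cite{EHPR} develop supervised learning on such measures. They are motivated by the prospect of using them in place of the diagram of $X$, and they close by asking whether the bootstrap can explain how the two objects are related.

When $Y$ is close to $X$ in the Hausdorff distance, the stability theorem gives an answer. It gives none at radii comparable to the spacing of the points. At those radii the diagram can have a number of points proportional to $|X|$, and subsampling can destroy or create a fixed fraction of them. Averaging does not remove this bias. For example, compare $3j$ isolated points with $2j$ isolated double points, and keep each point with probability $1/2$. At radii where the sites stay apart, both clouds have the same expected persistence measure, of mass $3j/2$. Their diagrams have $3j$ and $2j$ points.

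In this paper we treat the question as an estimation problem, with no assumption on $X$ except that $|X|\leq N$. Each point is kept independently with probability $p$. We stop the filtration at a radius $R$ and fix a tolerance $\delta$. The error of an estimate is the mass that must be discarded, from it and from the true diagram, to bring the two within $\delta$ in the partial $\infty$-optimal transport distance. Let $\risk(N,p)$ be the smallest worst-case expected error of any estimator.

\subsection{Contributions}
Our main result (Theorem \ref{thm:main}) determines this risk up to constant factors. Suppose that $d\geq3$, that $p\leq p_0<1$, that $\delta/R$ is small and that $N$ is large. Then, for both the \v{C}ech and the Vietoris-Rips filtration,
\[
\risk(N,p)\asymp
\begin{cases}
\dfrac{N}{1+p\log N} & \text{in degree } 0,\\[3mm]
\dfrac{N}{(1+p\log N)^{1/d}} & \text{in degrees } 1,\dots,d-2, \text{ in positive characteristic.}
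\end{cases}
\]
For loops in $\R^3$ with $\Z/2$ coefficients, the optimal error is thus of order $N/(\log N)^{1/3}$ whether one observes $1\%$ or $99\%$ of the points. Only the constant changes.

The upper bound (Theorem \ref{thm:upper}) holds in all dimensions and degrees and over all fields. It is attained by a bootstrap. We resample $Y$ at several rates, form the expected persistence measure of a small patch at each rate, and take a signed combination (Proposition \ref{prop:bootstrap}). The same estimator recovers every template feature of the full diagram up to $o(N)$ when $p\log N\to\infty$ (Corollary \ref{cor:templates}). In every dimension $d$, every degree below $d$, and for small $\delta/R$, this condition is necessary and sufficient for $\risk(N,p)=o(N)$ (Theorem \ref{thm:threshold}).

The exponent $1/d$ first appears as the surface-to-volume ratio of a patch, so it could be an artifact of the method. To show that it is not, we realize the rank of any geometrically local matrix over a finite prime field as a persistent Betti number. We then use algebraic-geometry codes to build two random local matrices whose ranks differ by a surface term, but which cannot be distinguished from a fixed fraction of their variable entries. An analytic argument carries this construction over to small $p$.

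\subsection{Related Work}
The distribution of the diagram of a subsample is studied in \cite{BGMP,GM}, and the transport distances between persistence measures in \cite{DL}. The closest results on approximating the persistence of a dataset by subsampling are those of Chazal et al.\ \cite{CFL} and Cao and Monod \cite{CM}. They control the bias through the Hausdorff distance, under a lower bound on the mass of balls. Our results need no such bound and apply when the Hausdorff distance exceeds the tolerance. Solomon, Wagner and Bendich \cite{SWB} prove inverse theorems from the diagrams of many labeled subsets that cover the data. Elek \cite{Ele} estimates Betti numbers of bounded-degree complexes from complete neighborhoods of random vertices, which a subsample does not provide.

For well-separated clusters, the degree $0$ problem is that of counting unseen species \cite{GT}, where the threshold $N/\log N$ is known \cite{VV,OSW,WY}. Lemma \ref{lem:osw} is the smoothed Good-Toulmin estimator of Orlitsky, Suresh and Wu \cite{OSW}. Klusowski and Wu \cite{KW} estimate the number of components of a graph from a random induced subgraph. They obtain optimal sample complexity for chordal graphs and identify long induced cycles as an obstruction. Our degree $0$ results are close in spirit to these works. We know of no earlier sharp rate in higher degrees.

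Several other ideas are borrowed. Near-additivity of persistent Betti numbers over boxes is used in \cite{HST}. Adding noise in order to extrapolate it away is the principle of \cite{CS}. The exponential factor in Lemma \ref{lem:inner} comes from lower bounds for population recovery \cite{PSW}, and Proposition \ref{prop:amplify} was suggested by Sherstov's direct product argument \cite{She}. The coding construction is a form of packed secret sharing \cite{FY} on algebraic curves \cite{CC}. A similar surface-to-volume exponent governs geometrically local codes \cite{BPT}.

\section{Background}\label{sec:background}

\subsection{Point Clouds and Diagrams}
A \emph{cloud} is a finite multiset $X\subset\R^d$. Let $U_r(X)$ be the union of the closed $r$-balls about its points. The \v{C}ech complex $\check{C}_r(X)$ is the nerve of these balls and has the same persistent homology as $U_r(X)$. The Vietoris-Rips complex $\mathrm{VR}_r(X)$ consists of the subsets of diameter at most $2r$, so that
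\begin{equation}\label{eq:interleave}
\check{C}_r(X)\subset \mathrm{VR}_r(X)\subset \check{C}_{2r}(X).
\end{equation}
Throughout, we fix one of the two filtrations, a degree $k\geq0$, a coefficient field, and numbers $0<\delta\leq R$. Homology is unreduced. The letters $c,C$ denote positive constants that may depend on $d$, $k$, $R/\delta$, the field, and the number $p_0$ where it appears. They never depend on $X$, $N$ or $p$. We write $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$.

Let $\beta^{s,t}(X)$ be the rank of the map on $H_k$ from radius $s$ to radius $t$. Let $D(X)$ be the degree $k$ diagram, with every coordinate larger than $R$ replaced by $R$. It is a finite measure on $\w=\{(x,y) \mid x<y\}$. For a measure $\mu$ on $\w$ put
\[\beta^{s,t}(\mu)=\mu(\{x\leq s,\ y>t\}).\]
Then $\beta^{s,t}(D(X))=\beta^{s,t}(X)$ for $s\leq t<R$. The total variation norm of a signed measure is denoted $\|\cdot\|$.

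\subsection{Partial Optimal Transport and the Minimax Risk}
Two finite measures on $\w$ are \emph{$\eps$-matched} if some transport plan between them moves no mass farther than $\eps$ in the $\ell^\infty$ norm. The plan may take mass from, or send it to, the diagonal. This is the condition $\OT_\infty\leq\eps$ of \cite{DL,EHPR}. By the stability theorem \cite{CSO}, clouds at Hausdorff distance at most $\eps$ have $\eps$-interleaved persistent homology, and so their diagrams are $\eps$-matched.

\begin{definition}
For finite measures $\mu,\nu$ on $\w$, let
\[
\err(\mu,\nu)=\inf\{\|\mu-\mu'\|+\|\nu-\nu'\| \mid 0\leq\mu'\leq\mu,\ 0\leq\nu'\leq\nu,\ \mu',\nu' \text{ are $\delta$-matched}\}.
\]
A \emph{$p$-subsample} $Y$ of $X$ keeps each point independently with probability $p\in(0,1]$. The \emph{minimax risk} is
\[
\risk(N,p)=\inf_{\widehat\mu}\ \sup_{|X|\leq N}\ \E\,\err(\widehat\mu(Y),D(X)).
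\]
The infimum is over all measure-valued estimators, which may use $N$, $p$ and the coordinates of $Y$.
\end{definition}

Repeated subsampling is covered by this definition. The union of $j$ independent $p$-subsamples of a set is a $(1-(1-p)^j)$-subsample, and the individual subsamples can be simulated from their union.

\begin{lemma}\label{lem:err}
Let $\mu,\nu,\tilde\nu$ be finite measures on $\w$.
\begin{enumerate}
\item If $\tilde\nu$ and $\nu$ are $\delta$-matched, then $\err(\mu,\nu)\leq\|\mu-\tilde\nu\|$.
\item If $t-s\geq2\delta$, then
$\beta^{s-\delta,t+\delta}(\nu)-\err(\mu,\nu)\leq\beta^{s,t}(\mu)\leq\beta^{s+\delta,t-\delta}(\nu)+\err(\mu,\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take $\mu'=\mu\wedge\tilde\nu$ and delete the part of the plan that starts from $\tilde\nu-\mu'$. This removes mass at most $\|\tilde\nu-\mu'\|$ from $\nu$, and $\|\mu-\mu'\|+\|\tilde\nu-\mu'\|=\|\mu-\tilde\nu\|$.

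For (2), a point with $x\leq s$ and $y>t$ is farther than $\delta$ from the diagonal. Hence $\delta$-matched measures satisfy $\beta^{s,t}(\mu')\leq\beta^{s+\delta,t-\delta}(\nu')$, and likewise $\beta^{s-\delta,t+\delta}(\nu')\leq\beta^{s,t}(\mu')$. Now restore the discarded mass.
\end{proof}

\subsection{Manifolds and Curves}
The lower bound uses two published results.

\begin{theorem}[{\cite[Proposition 3.1]{NSW}}]\label{thm:nsw}
Let $\Sigma\subset\R^d$ be a closed smooth submanifold, and let $r>0$ be less than half its reach. If a finite set $P\subset\Sigma$ is $r/2$-dense in $\Sigma$, then $\Sigma\hookrightarrow U_r(P)$ is a homotopy equivalence.
\end{theorem}

The result is stated there for open balls. Closed balls have the same nerve as slightly larger open ones.

\begin{theorem}[\cite{GS}]\label{thm:gs}
For every prime power $b$ and every $i\geq1$, there is a smooth, projective, absolutely irreducible curve over $\F_{b^2}$ of genus at most $b^i$ with at least $(b-1)b^i$ rational points.
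\end{theorem}

\section{Extrapolating Expected Persistence Measures}\label{sec:upper}

In this section we construct the estimator. We first approximate the diagram by a sum over patches. We then expand each term in events of the form ``this region contains no point of $X$'', which can be estimated from $Y$ with small bias.

\subsection{Patches}
Tile $\R^d$ by a grid of half-open cubes of side $\delta/\sqrt d$, called \emph{cells}, and identify each cell with its center. Let $S(X)$ be the set of cells that meet $X$. For a set $T$ of cells, let $X(T)$ be the number of points of $X$ in those cells. Put $J=\lceil2R/\delta\rceil$ and $r_i=iR/J$. For a finite set $S$ of cells, let $\Ds(S)$ be $D(S)$ with both coordinates rounded up to the numbers $r_i$. All the measures $\Ds(S)$ are supported on one fixed finite subset of $\w$.

\begin{lemma}\label{lem:grid}
Let $X$ be a cloud and let $S,S'$ be finite sets of cells.
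\begin{enumerate}
\item $D(X)$ and $\Ds(S(X))$ are $\delta$-matched.
\item $\|\Ds(S)-\Ds(S')\|\leq C|S\triangle S'|$. In particular, $\|\Ds(S)\|\leq C|S|$.
\item If $S$ and $S'$ are more than $2R$ apart, then $\Ds(S\cup S')=\Ds(S)+\Ds(S')$.
\item $D(X)$ has at most $C|S(X)|$ points with $y-x>2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Hausdorff distance from $X$ to $S(X)$ is at most $\delta/2$, and rounding moves a point by at most $\delta/2$. This gives (1).

Each multiplicity of $\Ds(S)$ is a signed sum of at most four numbers $\beta^{r_i,r_j}(S)$ with $r_j<R$. Such a number equals $\dim Z/(Z\cap B)$, where $Z$ is the space of $k$-cycles at radius $r_i$ and $B$ is the space of $k$-boundaries at radius $r_j$. Inserting one simplex changes it by at most $1$. A cell belongs to at most $C$ simplices at radius $R$, so (2) follows.

In (3), the complexes up to radius $R$ are disjoint unions. The points in (4) cannot be matched to the diagonal, so (4) follows from (1) and (2).
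\end{proof}

A \emph{patch} is a cube of $\ell^d$ cells. The patches fall into $\ell^d$ tilings of the grid. Define
\[\Phi(S)=\ell^{-d}\sum_{Q\text{ a patch}}\Ds(S\cap Q).\]
Up to normalization, this is the expected persistence measure of a random patch.

\begin{lemma}\label{lem:patch}
$\|\Phi(S)-\Ds(S)\|\leq C|S|/\ell$.
\end{lemma}
\begin{proof}
Fix a tiling, and let $S'$ consist of the cells of $S$ that are farther than $2R$ from every tile but their own. By Lemma \ref{lem:grid}(3), $\Ds(S')=\sum_Q\Ds(S'\cap Q)$, where $Q$ runs over the tiles. By Lemma \ref{lem:grid}(2), $\|\Ds(S)-\sum_Q\Ds(S\cap Q)\|\leq C|S\setminus S'|$. A given cell of $S$ lies outside $S'$ for at most a fraction $C/\ell$ of the tilings. Now average over the tilings.
\end{proof}

\subsection{Detecting Empty Regions}
Let $N\geq2$, put $\lambda=\frac14p\log N$, and let $L$ be a Poisson variable of mean $\lambda$. Following \cite{OSW}, define $g(0)=1$ and
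\[g(i)=\Big(-\frac{1-p}{p}\Big)^{i}\,\Prob(L\geq i),\qquad i\geq1.\]

\begin{lemma}\label{lem:osw}
We have $|g|\leq N^{1/4}$. For every set $T$ of cells,
\[\big|\E\,g(Y(T))-1_{\{X(T)=0\}}\big|\leq e^{-\lambda/2}.\]
\end{lemma}
\begin{proof}
First, $|g(i)|\leq p^{-i}\Prob(L\geq i)\leq\E\,p^{-L}\leq e^{\lambda/p}=N^{1/4}$. If $X(T)=0$, then $g(Y(T))=1$. If $X(T)=j\geq1$, then $Y(T)$ is binomial, and
\[
\E\,g(Y(T))=(1-p)^j\,\E\sum_{i\leq L}(-1)^i\binom ji=(1-p)^j\,\E\Big[(-1)^L\binom{j-1}{L}\Big]=(1-p)^je^{-\lambda}\mathcal{L}_{j-1}(\lambda).
\]
Here $\mathcal{L}_n$ is the Laguerre polynomial. It satisfies $|\mathcal{L}_n(\lambda)|\leq e^{\lambda/2}$ for $\lambda\geq0$ \cite[(7.21.3)]{Sze}.
\end{proof}

\subsection{The Estimator}
Suppose that $\lambda\geq4$, and set $\ell=\lfloor(\lambda/4)^{1/d}\rfloor$ and $K=\ell^d$. For a patch $Q$ and $T\subset Q$, put
\[a_{Q,T}=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\Ds(Q\setminus T').\]
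M\"obius inversion and Lemma \ref{lem:grid}(2) give
\begin{equation}\label{eq:mobius}
\Ds(S\cap Q)=\sum_{T\subset Q}a_{Q,T}\,1_{\{S\cap T=\emptyset\}},\qquad\sum_{T\subset Q}\|a_{Q,T}\|\leq CK3^K.
\end{equation}

\begin{definition}
The \emph{extrapolated persistence measure} of $Y$ is the signed measure
\[\widehat D=\ell^{-d}\sum_{Q\text{ a patch}}\widehat D_Q,\qquad\widehat D_Q=\sum_{T\subset Q}a_{Q,T}\,g(Y(T)).\]
If $\lambda<4$, we set $\widehat D=0$.
\end{definition}

If $Y(Q)=0$, then $\widehat D_Q=\Ds(\emptyset)=0$, so the sum is finite. The next proposition identifies $\widehat D$ as a bootstrap estimator.

\begin{proposition}\label{prop:bootstrap}
Suppose that $\lambda\geq4$ and $|Y|\leq N$. Let $Y_j$ keep each point of $Y$ independently with probability $j/N$. There are real weights $w_j$, depending only on $N$ and $p$, such that
\[\widehat D=\sum_{j=0}^Nw_j\,\E[\Phi(S(Y_j))\mid Y].\]
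\end{proposition}
\begin{proof}
Solve the Vandermonde system $\sum_jw_j(1-j/N)^i=g(i)$ for $0\leq i\leq N$. Given $Y$, the probability that $Y_j$ misses $T$ is $(1-j/N)^{Y(T)}$. Now apply \eqref{eq:mobius}.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $d\geq1$, $k\geq0$, $N\geq2$, $0<p\leq1$ and all clouds with $|X|\leq N$,
\begin{equation}\label{eq:upper}
\E\,\|\widehat D-\Ds(S(X))\|\leq\frac{CN}{(1+p\log N)^{1/d}}.
\end{equation}
Hence $\risk(N,p)\leq CN(1+p\log N)^{-1/d}$. If $k=0$, then moreover $\risk(N,p)\leq CN/(1+p\log N)$.
\end{theorem}
\begin{proof}
Write $S=S(X)$. If $\lambda<4$, then \eqref{eq:upper} is Lemma \ref{lem:grid}(2), so assume $\lambda\geq4$.

Fix a tiling. At most $N$ tiles meet $S$, and the others contribute nothing. By \eqref{eq:mobius} and Lemma \ref{lem:osw},
\[\|\E\widehat D_Q-\Ds(S\cap Q)\|\leq CK3^Ke^{-\lambda/2},\qquad\|\widehat D_Q\|\leq CK3^KN^{1/4}.\]
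The measures $\widehat D_Q$ of one tiling are independent and lie in a space of bounded dimension. Adding variances gives $\E\|\sum_Q(\widehat D_Q-\E\widehat D_Q)\|\leq CK3^KN^{3/4}$. Averaging over the tilings and using Lemma \ref{lem:patch}, we obtain
\[\E\,\|\widehat D-\Ds(S)\|\leq C\big(N/\ell+NK3^Ke^{-\lambda/2}+K3^KN^{3/4}\big).\]
Since $K\leq\lambda/4$, we have $3^K\leq e^{0.28\lambda}\leq N^{0.07}$. The last two terms are therefore at most $CNe^{-\lambda/5}$ and $CN^{5/6}$. This proves \eqref{eq:upper}. The positive part of $\widehat D$ is at least as close to $\Ds(S)$ as $\widehat D$ is. Lemmas \ref{lem:err}(1) and \ref{lem:grid}(1) now bound the risk.

For $k=0$ it suffices, in the same way, to estimate the number of components of $S$ at each radius $r_j<R$. Join two cells when their distance is at most $2r_j$. The resulting graph has bounded degree. Given $K\geq1$, at most $N/K$ components of $S$ have more than $K$ cells. Let $A$ be a connected set of at most $K$ cells, and let $\partial A$ be the set of its outside neighbors. The indicator that $A$ is a component of $S$ equals $\sum_{T\subset A}(-1)^{|T|}1_{\{X(T\cup\partial A)=0\}}$. We estimate it by
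\[\widehat I_A=\sum_{T\subset A}(-1)^{|T|}g(Y(T\cup\partial A)).\]
If a cell of $A$ contains no point of $Y$, the terms cancel in pairs. So only sets $A\subset S$ contribute, and there are at most $NC^K$ of them. Each $\widehat I_A$ has bias at most $2^Ke^{-\lambda/2}$ and absolute value at most $2^KN^{1/4}$. It is independent of $\widehat I_{A'}$ for all but $C^K$ sets $A'$. Thus, for some constant $C_1>1$, the sum $\sum_A\widehat I_A$ has expected error at most
\[N/K+NC_1^Ke^{-\lambda/2}+C_1^KN^{3/4}.\]
Taking $K=\lfloor\lambda/(4\log C_1)\rfloor$ makes this at most $CN/(1+\lambda)$. If this $K$ is zero, the estimate $0$ suffices.
\end{proof}

The learning method of \cite{EHPR} uses the integrals of \emph{templates}, which are compactly supported continuous functions on $\w$.

\begin{corollary}\label{cor:templates}
Let $f$ be a template supported in $\{y<R\}$. If $p\log N\to\infty$, then $\int f\,dD(X)$ can be estimated from a $p$-subsample with expected error $o(N)$, uniformly over $|X|\leq N$.
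\end{corollary}
\begin{proof}
By Lemma \ref{lem:grid}(4), applied with one fixed small tolerance, $D(X)$ has at most $C_fN$ points in some fixed neighborhood of the support of $f$. Let $\omega_f$ be the modulus of continuity of $f$. For small $\delta$, Lemma \ref{lem:grid}(1) gives
\[\Big|\int f\,d\widehat D-\int f\,dD(X)\Big|\leq\|f\|_\infty\|\widehat D-\Ds(S(X))\|+C_fN\omega_f(\delta).\]
Apply \eqref{eq:upper} and let $\delta\to0$ slowly enough.
\end{proof}

\section{Hiding Persistence from a Subsample}\label{sec:hiding}

In this section we reduce lower bounds, at all sampling rates, to the construction of random clouds with matching marginals.

A \emph{window} is a pair $(s,t)$ with $s\geq2\delta$, $t-s\geq4\delta$ and $t+2\delta<R$. Given a window, write $\beta^-=\beta^{s-\delta,t+\delta}$ and $\beta^+=\beta^{s+\delta,t-\delta}$. A cloud $X$ has \emph{steady rank} $\beta$ if $\beta^{s',t'}(X)=\beta$ whenever $|s'-s|\leq2\delta$ and $|t'-t|\leq2\delta$.

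\begin{lemma}\label{lem:test}
Let $X_0,X_1$ be random clouds whose $p$-subsamples are within $1/10$ in total variation distance. Suppose that, for some $b\in\R$ and $h>0$, each of the events
\[\{|X_0|\leq N,\ \beta^+(X_0)\leq b-h\},\qquad\{|X_1|\leq N,\ \beta^-(X_1)\geq b+h\}\]
has probability at least $4/5$. Then $\risk(N,p)\geq h/4$.
\end{lemma}
\begin{proof}
Given an estimator $\widehat\mu$, guess that the cloud is $X_1$ when $\beta^{s,t}(\widehat\mu)\geq b$. The two error probabilities sum to at least $9/10$, so one of them is at least $9/20$. For that cloud, with probability at least $1/4$ the guess is wrong and the displayed event holds. On this event the error of $\widehat\mu$ is at least $h$, by Lemma \ref{lem:err}(2).
\end{proof}

\subsection{Generating Functions}
We identify a finite signed measure on $\N^M$ with its generating function in $z_1,\dots,z_M$. Its norm is the sum of the absolute values of the coefficients, and is submultiplicative. If the coordinates are multiplicities of points, then subsampling acts by the substitution
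\[\tau_p:z_i\mapsto1-p+pz_i.\]
This map preserves products and does not increase the norm.

\begin{lemma}\label{lem:inner}
For $\kappa,\lambda>0$, let
\[u(z)=(z-1)\Big(\frac{1-z}{1+\kappa-z}\Big)^3\exp\Big(-\lambda\,\frac{1+z}{1-z}\Big)=\sum_{j\geq0}u_jz^j.\]
\begin{enumerate}
\item $\sum_j(1+j)|u_j|<\infty$, $\ \sum_ju_j=0$, and $u_0<0$.
\item $\|\tau_pu\|\leq C_{\kappa,\lambda}\,e^{-\lambda/p}$ for $0<p\leq1$.
\item $\|z-1-u\|\leq14\kappa+C_\kappa\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f$ analytic on the open unit disk, the Cauchy-Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:wiener}
\|f\|\leq|f(0)|+2\sup_{|z|<1}|f'(z)|.
\end{equation}
Write $u=we^{-\lambda\omega}$ with $\omega=(1+z)/(1-z)$. On the disk, $\operatorname{Re}\omega\geq0$, $\omega'=2(1-z)^{-2}$ and $\omega''=4(1-z)^{-3}$. The function $w$ is analytic near the closed disk and vanishes to order four at $1$. Hence $|u|$, $|u'|$ and $|u''|$ are at most $C_{\kappa,\lambda}|e^{-\lambda\omega}|$. Applying \eqref{eq:wiener} to $u'$, and evaluating $u$ at $0$ and as $z\to1$, gives (1).

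Next, $\omega(1-p+pz)=(\omega(z)+1)/p-1$ has real part at least $1/p-1$. So (2) also follows from \eqref{eq:wiener}.

For (3), the function $H=\kappa/(1+\kappa-z)$ satisfies $\|H\|=1$ and $(1-z)H=\kappa(1-H)$. Since $w=(z-1)(1-H)^3$, we get
\[\|z-1-w\|=\|(1-z)H(3-3H+H^2)\|\leq14\kappa.\]
Finally, $|1-e^{-\lambda\omega}|\leq\lambda|\omega|$. So $w-u$ and its derivative are bounded by $C_\kappa\lambda$, and \eqref{eq:wiener} applies once more.
\end{proof}

This lemma already determines when the error can be made $o(N)$.

\begin{theorem}\label{thm:threshold}
Let $d\geq1$ and $0\leq k\leq d-1$, and let $\delta/R$ be small enough in terms of $k$. For any field and any sequence $p=p_N$, we have $\risk(N,p)=o(N)$ if and only if $p\log N\to\infty$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:upper}. For necessity, suppose that $p\log N\leq A$ along a subsequence, and rescale so that $R=1$.

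Let $V=\{\pm e_1,\dots,\pm e_{k+1}\}$, and let $\sqrt{(k+1)/(k+2)}\leq r<1$. At radius $r$, both complexes on $V$ equal the boundary of the cross-polytope, which is a $k$-sphere. Both complexes on $V\cup\{0\}$ are contractible. Indeed, the Vietoris-Rips complex is a cone, and $U_r(V\cup\{0\})$ is star-shaped because $1-r^2\leq r^2$. So there is a window in which $V$ and $V\cup\{0\}$ have steady ranks, the first larger by $1$.

Take $u$ from Lemma \ref{lem:inner} with $\kappa=1$ and $\lambda=2A$. Its positive and negative parts have equal mass. Normalize them to probability measures $\rho_0$ and $\rho_1$ on $\N$. These have finite means and satisfy $\rho_0(0)=0<\rho_1(0)$ and $\|\tau_p(\rho_0-\rho_1)\|\leq C_AN^{-2}$.

Let $X_\theta$ consist of $n=\lfloor c_AN\rfloor$ distant copies of $V$, with centers of independent multiplicities drawn from $\rho_\theta$. For small $c_A$, we have $|X_\theta|\leq N$ with probability at least $9/10$. No center is missing from $X_0$. At least $\rho_1(0)n/2$ centers are missing from $X_1$, with probability tending to $1$. The subsamples are within $C_A/N$ in total variation. Lemma \ref{lem:test} gives $\risk(N,p)\geq\rho_1(0)n/16$ for large $N$ in the subsequence.
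\end{proof}

\subsection{Hard Families}
Sharp rates require information to be hidden across many points at once.

\begin{definition}\label{def:hard}
Let $0<a\leq1$. A \emph{hard family of exponent $a$} consists of a window, a number $\alpha>0$, and the following data for every $M$ in an infinite increasing sequence of positive integers with bounded successive ratios. There are at most $M$ \emph{fixed} points, a list of $M$ \emph{optional} points, and two probability distributions $\pi_0,\pi_1$ on the subsets of the list. Adding a random subset to the fixed points gives a random cloud. We require:
\begin{enumerate}
\item[(H1)] Every cloud drawn from $\pi_\theta$ has steady rank $\beta_\theta$, where $\beta_1-\beta_0\geq\alpha M^{1-a}$.
\item[(H2)] $\pi_0$ and $\pi_1$ have the same marginal on every set of at most $\alpha M$ optional points.
\item[(H3)] For every $p_0<1$, we have $\|\tau_{p_0}(\pi_0-\pi_1)\|\leq Ce^{-cM}$, with $c,C$ independent of $M$.
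\end{enumerate}
\end{definition}

For small $p$ we need the much stronger bound $e^{-cM/p}$. We obtain it by mixing in a few configurations with large multiplicities. In the rest of this section, constants may depend on the family but not on $M$.

\begin{proposition}\label{prop:amplify}
Fix a hard family, $p_0<1$ and $0<\eta\leq1/2$. There are $c,C>0$ such that, for all $M$ and all $p\leq p_0$, some probability distributions $\tilde\pi_0,\tilde\pi_1$ on $\N^M$ satisfy:
\begin{enumerate}
\item $\tilde\pi_\theta\geq(1-\eta/M)\pi_\theta$;
\item the expected total multiplicity under $\tilde\pi_\theta$ is at most $CM$;
\item $\|\tau_p(\tilde\pi_0-\tilde\pi_1)\|\leq Ce^{-cM/p}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\eps\in(0,1)$ with $9\eps^{\alpha/2}\leq\eta$. By Lemma \ref{lem:inner}, choosing first $\kappa$ and then $\lambda$ small, we can write
\[z-1=u(z)+v(z),\qquad\|v\|\leq\eps,\qquad\|u\|\leq3,\qquad\zeta:=\|\tau_pu\|\leq Ce^{-\lambda/p}.\]
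There are $p_1,c>0$ such that $3\zeta^{\alpha/2}\leq e^{-c/p}$ for all $p\leq p_1$. If $p_1<p\leq p_0$, take $\tilde\pi_\theta=\pi_\theta$. Then (3) follows from (H3), because $\tau_p=\tau_{p/p_0}\tau_{p_0}$. So assume $p\leq p_1$.

Expand the difference $F=\pi_0-\pi_1$ as
\[F=\sum_{T\subset[M]}c_T\prod_{i\in T}(z_i-1).\]
Here $c_T$ is the difference of the two probabilities that all points of $T$ are present. Thus $|c_T|\leq1$, and (H2) gives $c_T=0$ for $|T|\leq\alpha M$. Substituting $z_i-1=u(z_i)+v(z_i)$ writes $F$ as a sum of at most $3^M$ terms
\[c_{A\cup B}\prod_{i\in A}u(z_i)\prod_{i\in B}v(z_i),\qquad A\cap B=\emptyset,\quad|A|+|B|>\alpha M.\]
Let $E$ be the sum of the terms with $|B|\geq|A|$. Each of these has more than $\alpha M/2$ factors $v$. Each remaining term has more than $\alpha M/2$ factors $u$. Therefore
\[\|E\|\leq9^M\eps^{\alpha M/2}\leq\eta^M\leq\eta/M,\qquad\|\tau_p(F-E)\|\leq3^M\zeta^{\alpha M/2}\leq e^{-cM/p}.\]
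Since $u$ and $v$ have total mass zero, so does $E$. Its positive and negative parts $E^\pm$ thus have equal mass, and
\[\tilde\pi_0=\frac{\pi_0+E^-}{1+\|E^+\|},\qquad\tilde\pi_1=\frac{\pi_1+E^+}{1+\|E^+\|}\]
are probability distributions. Their difference is $(F-E)/(1+\|E^+\|)$. This proves (1) and (3).

For (2), let $m_1$ bound $\sum_jj|u_j|$ and $\sum_jj|v_j|$. The first moment of a product is bounded by replacing the norm of one factor at a time by $m_1$. So the total multiplicity has integral at most $M(m_1/\eps)9^M\eps^{\alpha M/2}\leq CM$ against $|E|$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Suppose that a hard family of exponent $a$ exists, and let $p_0<1$. Then $\risk(N,p)\geq cN(1+p\log N)^{-a}$ for all $p\leq p_0$ and all $N\geq C$.
\end{proposition}
\begin{proof}
Give the optional points arbitrary multiplicities. By Lemma \ref{lem:grid}(4), the resulting cloud has $0\leq\beta^-\leq\beta^+\leq C_0M$ for a constant $C_0$. Apply Proposition \ref{prop:amplify} with $\eta\leq\alpha/(40C_0)$. Choose the least available $M$ with $e^{-cM/p}\leq N^{-2}$. Since successive ratios are bounded, $M\leq C(1+p\log N)$.

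Let $X_\theta$ be the union of $n=\lfloor c'N/M\rfloor$ independent clouds drawn from $\tilde\pi_\theta$, translated to lie more than $5R$ apart. Call these clouds \emph{blocks}. The subsamples of $X_0$ and $X_1$ are within $C/N$ in total variation. For small $c'$, Markov's inequality gives $|X_\theta|\leq N$ with probability at least $9/10$. With probability at least $9/10$, at most $10\eta n/M$ blocks lie outside the support of $\pi_\theta$. In that case, since ranks add over blocks,
\[|\beta^\pm(X_\theta)-n\beta_\theta|\leq10\eta C_0n\leq n(\beta_1-\beta_0)/4.\]
Lemma \ref{lem:test} applies with $b=n(\beta_0+\beta_1)/2$ and $h=n(\beta_1-\beta_0)/4$. It gives $\risk(N,p)\geq n\alpha M^{1-a}/16\geq cNM^{-a}$.
\end{proof}

In both of our hard families, the random cloud is described by a list of \emph{symbols} from a fixed finite alphabet. Each symbol selects, according to its value, a set of at most $C$ optional points. The list of optional points is the disjoint union of all these sets, padded if necessary with points that are never selected. We verify (H3) as follows.

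\begin{lemma}\label{lem:erasure}
In this situation, let $\gamma=(1-p_0)^C$ and erase each symbol independently with probability $\gamma$. A $p_0$-subsample of the selected points can be simulated from the partially erased list.
\end{lemma}
\begin{proof}
The subsample of the set selected by a value $\sigma$ is empty with probability at least $\gamma$. Its law is therefore $\gamma$ times the point mass at the empty set, plus $1-\gamma$ times a probability measure $\nu_\sigma$. Output nothing for an erased symbol, and draw from $\nu_\sigma$ otherwise.
\end{proof}

\section{Point Clouds that Share a Secret}\label{sec:families}

We now construct the hard families. In degree $0$, a parity check is enough.

\begin{proposition}\label{prop:parity}
If $d\geq3$, $k=0$ and $\delta/R$ is small enough, then there is a hard family of exponent $1$.
\end{proposition}
\begin{proof}
Work in $\R^3\subset\R^d$. For $i\in[m]$, a bit $\sigma_i$ determines how the points $(i,0,0)$, $(i,1,0)$ are joined to the points $(i+1,0,0)$, $(i+1,1,0)$. If $\sigma_i=0$, use two parallel segments. If $\sigma_i=1$, use two disjoint broken segments through $(i+\frac12,\frac12,\pm\frac12)$ that exchange the ends. For $j=0,1$, return from $(m+1,j,0)$ to $(1,j,0)$ along the polygonal path through $(m+1,3j-1,0)$ and $(1,3j-1,0)$.

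The result has two components if $\sum\sigma_i$ is even, and one if it is odd. Distinct components are separated by a distance that does not depend on $m$. Sample each segment with a much smaller fixed mesh, and rescale. For small $\delta/R$, the cloud has steady rank $2$ or $1$ in a fixed window, and we may take $M=Cm$.

Let $\pi_0$ and $\pi_1$ come from uniform bits conditioned on odd and even parity, respectively. Then (H1) holds. Any $m-1$ bits are uniform under both distributions, which gives (H2). The probability that no bit is erased is $(1-\gamma)^m$, so Lemma \ref{lem:erasure} gives (H3).
\end{proof}

\subsection{Ranks of Local Matrices}
From now on, let $1\leq k\leq d-2$ and let the field have positive characteristic. Persistent Betti numbers do not change under field extension, so we may assume that it is a prime field $\F$.

Fix $h\geq1$, and let $\Lambda\subset\Z^d$ be a box. A matrix with rows and columns indexed by $\Lambda\times[h]$ is \emph{local} if an entry vanishes whenever its two lattice sites are more than $1$ apart in the $\ell^\infty$ norm.

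\begin{lemma}\label{lem:linking}
There are $s_0,t_0,C>0$, depending only on $d,k,h$ and $\F$, with $8s_0\leq t_0$ and the following property. To every local matrix $A$ over $\F$ one can assign a cloud $X_A=P_*\cup\bigcup_iP_i$ such that:
\begin{enumerate}
\item $P_*$ depends only on $\Lambda$, and $|P_*|\leq C|\Lambda|$;
\item $P_i$ depends only on $i$ and the $i$th row of $A$, and $|P_i|\leq C$;
\item $\beta^{s,t}(X_A)=\rank A$ for $s\in[s_0,4s_0]$ and $t\in[t_0,4t_0]$, in both filtrations.
\end{enumerate}
\end{lemma}
\begin{proof}
We realize $A$ as a matrix of linking numbers. Rows become densely sampled spheres, and columns become empty tunnels in a sparsely sampled solid.

\emph{The link.} All choices in this step are invariant under translation by $\Z^d$. Choose disjoint small round $(d-k-1)$-spheres $Z_j$, for $j\in\Z^d\times[h]$, each near its site. For each $i\in\Z^d\times[h]$ there are finitely many possible rows $\mathbf a=(a_j)$. Represent their entries by integers in $[0,|\F|)$. For each pair $(i,\mathbf a)$, choose $a_j$ small oriented meridian $k$-spheres of $Z_j$ for every $j$, and one small $k$-sphere that lies in a ball missing all the $Z_j$. Take all these spheres to be pairwise disjoint.

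Join the last sphere to each of the meridians by an arc. Every sphere has codimension at least $2$, and $d\geq3$. By general position in $\R^d/\Z^d$, the arcs can be taken disjoint and embedded, meeting the spheres only at their ends. The oriented connected sum along thin tubes around the arcs is a smooth $k$-sphere $\Sigma_{i,\mathbf a}$, whose linking number with $Z_j$ is $a_j$. The spheres $\Sigma_{i,\mathbf a}$ and $Z_j$ are pairwise disjoint and fall into finitely many translation classes.

\emph{The scales.} Choose $\rho\in(0,1)$ smaller than the reach of each of these spheres, and such that any two of them are more than $2\rho$ apart. Put $t_0=\rho/10$. The union of the $\Sigma_{i,\mathbf a}$ is closed, periodic and nowhere dense. So there is $\eta\in(0,t_0/4)$ such that every point of $\R^d$ is within $t_0/2$ of a point at distance at least $\eta$ from this union. Choose $s_0<\eta/16$.

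\emph{The cloud.} Keep only the indices in $\Lambda\times[h]$, and let $Z=\bigcup_jZ_j$. Take a solid box of volume at most $C|\Lambda|$ containing the $1$-neighborhoods of all the remaining spheres. Let $W$ be this box with the open $\rho$-neighborhood of $Z$ removed. Among the points of $W$ at distance at least $\eta$ from all the $\Sigma_{i,\mathbf a}$, let $P_*$ be a maximal $t_0/2$-separated set. Then $|P_*|\leq C|\Lambda|$. The $t_0$-neighborhood of each $\Sigma_{i,\mathbf a}$ lies in $W$, so the choice of $\eta$ makes $P_*$ $t_0$-dense in $W$. Let $\Sigma_i$ be the sphere $\Sigma_{i,\mathbf a}$ for the $i$th row $\mathbf a$ of $A$. Let $P_i$ be an $s_0/2$-dense subset of $\Sigma_i$ of bounded size, and put $\Sigma=\bigcup_i\Sigma_i$. Properties (1) and (2) hold.

\emph{The rank.} Let $s\in[s_0,8s_0]$ and $t\in[t_0,8t_0]$. The set $U_s(X_A)$ is the disjoint union of the sets $U_s(P_i)$ and of the balls about the points of $P_*$. Since $k\geq1$, Theorem \ref{thm:nsw} shows that $H_k(\Sigma)\to H_k(U_s(X_A))$ is an isomorphism. Since $X_A\subset W$ and $t_0\leq t<\rho$, we have
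\[\Sigma\subset W\subset U_t(X_A)\subset\R^d\setminus Z.\]
The last space deformation retracts onto $W$, so $H_k(W)\to H_k(U_t(X_A))$ is injective. Hence the \v{C}ech persistent Betti number equals the rank of $H_k(\Sigma)\to H_k(\R^d\setminus Z)$. By Alexander duality, the meridians of the $Z_j$ form a basis of the target. In this basis the class of $\Sigma_i$ is the $i$th row of $A$, so the rank is $\rank A$.

Finally, by \eqref{eq:interleave}, the Vietoris-Rips number at $(s,t)$ lies between the \v{C}ech numbers at $(s,2t)$ and $(2s,t)$. This proves (3) for both filtrations.
\end{proof}

\subsection{A Hidden Rank}
Let $b\geq7$ be a power of $|\F|$, and put $q=b^2$. Let $m=b^i$ for some $i\geq1$, and put $n=5m$. We consider arrays of symbols $\sigma(\xi,j)\in\F_q$, indexed by $\xi\in[n]^{d-1}$ and $j\in[n]$. Call the index set $\{\xi\}\times[n]$ a \emph{wire}, and write $\bar\sigma(\xi)=\sum_j\sigma(\xi,j)$.

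\begin{lemma}\label{lem:secret}
There are an $n\times n$ matrix $G$ over $\F_q$ and two distributions of arrays $\sigma$, indexed by $\theta\in\{0,1\}$, with the following properties.
\begin{enumerate}
\item With $\Gamma=G^{\otimes(d-1)}$, the matrix $B(\sigma)=\Gamma\diag(\bar\sigma)\Gamma^{\top}$ always has rank $\theta m^{d-1}$.
\item On any set of indices containing fewer than $m^{d-1}$ complete wires, the symbols are independent and uniform under both distributions.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem \ref{thm:gs}, there is a curve over $\F_q$ of genus at most $m$ with distinct rational points $O,O_1,\dots,O_n$. Let $V_j\subset\F_q^n$ be the image of the Riemann-Roch space $L(jO)$ under evaluation at $O_1,\dots,O_n$. A nonzero function in $L(jO)$ has at most $j$ zeros. So $\dim V_{2m}\geq m$, by the Riemann-Roch theorem, and every nonzero word of $V_{4m}$ has at least $m$ nonzero coordinates. The coordinatewise product of two words of $V_{2m}$ lies in $V_{4m}$.

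After reordering the points, choose $m$ words of $V_{2m}$ whose first $m$ coordinates form the identity matrix. Let $G$ consist of these rows followed by zero rows. Put $V=V_{4m}^{\otimes(d-1)}$. Minimum weights multiply under tensor products, so nonzero words of $V$ have weight at least $m^{d-1}$.

Let $\chi$ be the indicator of $[m]^{d-1}$. Take $\sigma$ uniform on the affine space
\[\{\sigma\mid\bar\sigma\in\theta\chi+V^\perp\}.\]
Each entry of $B(\sigma)$ is the inner product of $\bar\sigma$ with the coordinatewise product of two rows of $\Gamma$, and this product lies in $V$. Thus $B(\sigma)=\theta\,\Gamma\diag(\chi)\Gamma^\top=\theta\diag(\chi)$, which proves (1).

The symbols on an index set $I$ are independent and uniform unless some nonzero linear form supported in $I$ is constant on the affine space. The constant forms are exactly the maps $\sigma\mapsto\langle v,\bar\sigma\rangle$ with $v\in V$. For $v\neq0$, the support of such a form is a union of at least $m^{d-1}$ wires. This proves (2).
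\end{proof}

The matrix $B(\sigma)$ is not local. We make it so by using the remaining coordinate of $\Z^d$ as time.

\begin{lemma}\label{lem:circuit}
There are local matrices $A(\sigma)$ over $\F$, on a box with $|\Lambda|\leq Cm^d$ and with $h$ independent of $m$, such that
\[\rank_\F A(\sigma)=\beta_0+[\F_q:\F]\rank_{\F_q}B(\sigma),\]
where $\beta_0$ does not depend on $\sigma$. Each row depends on at most one symbol, and each symbol affects at most $[\F_q:\F]$ rows.
\end{lemma}
\begin{proof}
We compute $B(\sigma)x$, for an array $x$ on $[n]^{d-1}$, in $2d-1$ stages. We apply $G^\top$ along each of the $d-1$ axes, multiply by $\diag(\bar\sigma)$, and apply $G$ along each axis.

To apply an $n\times n$ matrix $H$ to the entries $x_1,\dots,x_n$ on a line, put $f_i^0=g_i^0=x_i$ and $y_i^0=H_{ii}x_i$. For $j\in[n]$, put
\[f_i^j=f_{i-1}^{j-1},\qquad g_i^j=g_{i+1}^{j-1},\qquad y_i^j=y_i^{j-1}+H_{i,i-j}f_i^j+H_{i,i+j}g_i^j,\]
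where terms with a subscript outside $[n]$ are zero. Then $f_i^j=x_{i-j}$ and $g_i^j=x_{i+j}$, so $y^n=Hx$. We do this on all lines parallel to the given axis at once. To multiply by $\diag(\bar\sigma)$, put $f_\xi^0=x_\xi$ and $y_\xi^0=0$, and for $j\in[n]$ put
\[f_\xi^j=f_\xi^{j-1},\qquad y_\xi^j=y_\xi^{j-1}+\sigma(\xi,j)f_\xi^j.\]

Place the input and the successive steps of all the stages in consecutive layers of a box $\Lambda$ with base $[n]^{d-1}$ and height at most $Cn$. Regard the assignments as linear equations, and add equations stating that the final output is zero. Each site carries at most three unknowns and four equations. An equation involves only unknowns at distance at most $1$ from its site, and each symbol occurs in exactly one equation, which contains no other symbol.

The input determines all the other unknowns, so the solution space is isomorphic to $\ker B(\sigma)$. The rank of the system is therefore $\rank B(\sigma)$ plus a number independent of $\sigma$. Write the system in a basis of $\F_q$ over $\F$, which multiplies its rank by $[\F_q:\F]$. Finally, pad it with zero rows and columns so that $h=4[\F_q:\F]$.
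\end{proof}

\begin{proposition}\label{prop:code}
If $1\leq k\leq d-2$, the field has positive characteristic, and $\delta/R$ is small enough, then there is a hard family of exponent $1/d$.
\end{proposition}
\begin{proof}
Draw $\sigma$ as in Lemma \ref{lem:secret}, and form the cloud $X_{A(\sigma)}$ of Lemmas \ref{lem:linking} and \ref{lem:circuit}. The set $P_*$ and the rows that contain no symbol supply the fixed points. Each symbol selects a bounded number of optional points. We may take $M=Cm^d$, and these sizes have bounded successive ratios.

Rescale so that $4t_0=R$. If $2\delta\leq s_0$, then $(2s_0,2t_0)$ is a window. In this window the cloud has steady rank $\beta_0+\theta[\F_q:\F]m^{d-1}$, which gives (H1).

Fewer than $nm^{d-1}$ optional points involve fewer than $nm^{d-1}$ symbols, and hence fewer than $m^{d-1}$ complete wires. So Lemma \ref{lem:secret}(2) gives (H2).

For (H3), erase symbols as in Lemma \ref{lem:erasure}. Given the set of erased positions, the remaining symbols have the same law under both distributions unless at least $m^{d-1}$ wires escape erasure entirely. By a union bound over sets of wires, this has probability at most
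\[2^{n^{d-1}}(1-\gamma)^{nm^{d-1}}\leq Ce^{-cm^d}.\qedhere\]
\end{proof}

\subsection{The Minimax Rates}

\begin{theorem}\label{thm:main}
Let $d\geq3$ and $p_0<1$, and use either the \v{C}ech or the Vietoris-Rips filtration. Suppose that one of the following holds:
\begin{enumerate}
\item $k=0$, the field is arbitrary, and $a=1$;
\item $1\leq k\leq d-2$, the field has positive characteristic, and $a=1/d$.
\end{enumerate}
If $\delta/R$ is small enough in terms of $d$, $k$ and the field, then there are $c,C>0$ such that
\[\frac{cN}{(1+p\log N)^a}\leq\risk(N,p)\leq\frac{CN}{(1+p\log N)^a}\]
for all $N\geq C$ and all $0<p\leq p_0$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. The lower bound is Proposition \ref{prop:reduction}, applied to the families of Propositions \ref{prop:parity} and \ref{prop:code}.
\end{proof}

\begin{remark}
The lower bounds also hold for clouds without repeated points. Displace every point independently by a uniform random vector of length at most $\delta$. This commutes with subsampling, so it does not increase the total variation distances. By stability it leaves $\beta^\pm$ unchanged on blocks of steady rank. Every other block in Proposition \ref{prop:reduction} still meets at most $CM$ cells.
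\end{remark}

\section{Discussion}
The expected persistence measure at a single sampling rate can miss a fixed fraction of the diagram of a dataset. We have shown that, for Euclidean clouds, bounded radii and a fixed tolerance, resampling patches removes this bias up to $o(N)$ as soon as much more than $N/\log N$ points are observed. In the setting of Theorem \ref{thm:main}(2), no other use of the subsample improves the worst-case error by more than a constant factor.

These results count features, so they describe the bulk of a diagram. They give no guarantee for an individual prominent point. The constants are also large, and we make no claim about the practical performance of the estimator.

Several questions remain open. Our lower bound in degrees $1,\dots,d-2$ uses finite fields, and we do not know whether the rate is the same with rational coefficients. For $k=d-1$, and for $d\leq2$, we have found the threshold but not the exact rate. The optimal rate for a fixed Lipschitz template, where the tolerance must shrink with $N$, is also unknown.

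\end{document}
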